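# THE EXECUTION ORDER OF QUERIES IN LINEAR STORAGE WHEN REVERSE READING HAS A PRICE

Claude

*Autonomous unpublished manuscript*

A single head must read a batch of intervals in a linear storage device, each without interruption. The best order is known to be easy to find if reading in reverse is forbidden, and also if it is unrestricted. We ask what happens between these extremes. Suppose that reading in reverse takes $\rho$ times as long as any other head motion, for a fixed rational $\rho\ge1$. We show that the problem is polynomial if $\rho=1$ or $\rho\ge3$, and strongly NP-hard otherwise. Suppose instead that some queries must be read forward and the rest may be read either way. Then the travel between queries can be approximated within a factor of 2, and within no smaller constant unless P = NP. In both cases the total time has a polynomial-time approximation scheme.

*Keywords*: Analysis of algorithms, batched queries, subtour patching, hardness of approximation

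## 1. Introduction

Kollias, Manolopoulos and Papadimitriou [9] studied two versions of the problem of ordering a batch of queries on a tape or disk. In one, every query is read from left to right. In the other, every query may be read in either direction. Both yield to the same method, subtour patching, so one might expect the cases in between to be easy as well. Such cases arise when only some users need their records in order, or when the device reads more slowly in reverse. We show that they are hard, and determine how well they can be approximated.

We are given queries $q_1,\dots,q_n$. Query $q_i$ has integer endpoints $1\le L_i<R_i\le N$ and a *surcharge* $w_i$, which is a nonnegative rational or $\infty$. The head answers $q_i$ by moving without interruption from $L_i$ to $R_i$, or else from $R_i$ to $L_i$ at the additional cost $w_i$. It starts at location 0 and may finish anywhere. Motion that does not answer a query is *idle*.

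A *schedule* specifies the order and the directions of the queries. Its *overhead* is the idle distance plus the surcharges paid, and OPT denotes the least overhead. Its *total time* is the overhead plus $Q=\sum_i(R_i-L_i)$.

For example, consider Table 1. Reading $q_1,q_2,q_3$ forward has overhead $1+3+3=7$. The same order with $q_2$ reversed has overhead $3+w_2$. The order $q_2,q_1,q_3$ with $q_1$ reversed has overhead $5+w_1$. Thus the surcharges affect the order as well as the directions.

Table 1
Three queries

| Query | $L_i$ | $R_i$ |
|---|---|---|
| $q_1$ | 1 | 5 |
| $q_2$ | 2 | 6 |
| $q_3$ | 3 | 9 |

The two problems of [9] have all $w_i=\infty$ and all $w_i=0$, respectively. We pass from one to the other in two ways. In the *mixed problem*, each query is either *one-way* ($w_i=\infty$) or *two-way* ($w_i=0$). In the problem with *slowdown* $\rho\ge1$, we have $w_i=(\rho-1)(R_i-L_i)$. Our algorithms allow arbitrary surcharges, while our lower bounds concern these two special cases.

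Neither case seems to have been studied. The variant proposed at the end of [9] is different, because it prescribes a direction, forward or backward, for every query. Apart from the free final position, that is the stacker crane problem on a line, solved in [8,2]. With prescribed directions, the problem remains polynomial on every fixed topology [4], although it is NP-hard on trees [7].

The closest precedent is the Chinese postman problem, which is polynomial on directed and on undirected graphs [6] but NP-hard on mixed graphs [11]. On general mixed graphs, approximating the rural postman problem reduces to approximating the asymmetric traveling salesman problem [3]. These results do not settle the case of a line, where the final position determines the parity of the number of idle passes over every location. The difficulty that remains is to choose the directions so that the idle moves also connect the subtours.

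Our first algorithm chooses directions by a minimum-cost flow, as Edmonds and Johnson [6] do for mixed graphs with even degrees, and then patches as in [8,2,9]. The second adds a dynamic program over connectivity patterns, of the kind used in [12]. Our main results are the lower bounds. They show that no polynomial algorithm has a better constant guarantee for the overhead than patching, unless P = NP, and that an arbitrarily small slowdown makes the two-way problem hard.

## 2. The algorithms

Call 0 and the endpoints of the queries *points*, and list them as $0=x_0<x_1<\dots<x_p$. *Gap* $j$ is the interval $[x_{j-1},x_j]$. Its length is $\ell_j$, and its *depth* $d_j$ is the number of queries covering it. We write $\ell(S)$ for the total length of a set $S$ of gaps. The set $S$ is *connecting* if its gaps and the queries, regarded as edges joining their endpoints, form a connected graph on the points.

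Fix the point $z\ne0$ at which the head finishes. We allow a last idle move to $z$, charged like any other; this does not change OPT. Let $\chi_j=1$ if $x_j\le z$, and $\chi_j=0$ otherwise. Let $y_i=1$ if $q_i$ is reversed, and $y_i=0$ otherwise. When $w_i=\infty$ we always take $y_i=0$ and $w_iy_i=0$. Let $r_j$ be the number of reversed queries covering gap $j$.

The head crosses gap $j$ exactly $\chi_j$ more times rightward than leftward. Hence the number of rightward idle crossings minus the number of leftward idle crossings is

$$f_j=\chi_j-d_j+2r_j. \tag{1}$$

The total number $\tau_j$ of idle crossings therefore satisfies

$$\tau_j\ge|f_j|,\qquad \tau_j\equiv f_j\equiv\chi_j+d_j \pmod 2. \tag{2}$$

Define

$$A(y)=\sum_i w_iy_i+\sum_j\ell_j|f_j|,\qquad F(y)=\{j:f_j\ne0\}.$$

In our example, with $z=9$ and only $q_2$ reversed, $f=(1,0,1,0,1,0)$ and $A(y)=3+w_2$. The following lemma is subtour patching in this notation.

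**Lemma 1.** *For fixed $z$ and $y$, the least overhead is the minimum of $A(y)+2\ell(S)$ over all $S$ such that $F(y)\cup S$ is connecting. Given any such $S$, a schedule with overhead at most $A(y)+2\ell(S)$ can be found in polynomial time.*

**Proof.** In any schedule, the gaps with $\tau_j>0$ form a connecting set. Let $S$ consist of those among them with $f_j=0$. By (2) each gap of $S$ has $\tau_j\ge2$, so the overhead is at least $A(y)+2\ell(S)$.

Conversely, direct the queries according to $y$. Add $|f_j|$ arcs across gap $j$, directed by the sign of $f_j$, and two opposite arcs across each gap of $S$. This digraph is connected and has $O(n^2)$ arcs. Its net flow across gap $j$ is $\chi_j$. Thus all points are balanced, except for one surplus departure at 0 and one surplus arrival at $z$. An Euler trail from 0 to $z$ gives the schedule. □

**Lemma 2.** *For fixed $z$, the sum $A(y)$ can be minimized in polynomial time. This remains true if some of the $y_i$ are prescribed and some terms of the sum are deleted.*

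**Proof.** Form a network with an arc of capacity 1 from $R_i$ to $L_i$ for each query, and an arc from $x_{j-1}$ to $x_j$ for each gap. Its integral circulations correspond to the vectors $y$: query arc $i$ carries $y_i$, and gap arc $j$ then carries $r_j$.

The cost $\ell_j|\chi_j-d_j+2r_j|$ is convex in $r_j$. We may therefore replace gap arc $j$ by $d_j$ parallel arcs of capacity 1, whose costs are the successive differences of this function. Prescribed values become lower and upper bounds, and deleted terms become zero costs. What remains is a minimum-cost circulation problem. □

The first algorithm does the following for every $z$ and keeps the best result. It finds $y$ minimizing $A(y)$. It then contracts the queries and the gaps of $F(y)$, takes a minimum spanning tree $S$ of the remaining gaps, and applies Lemma 1.

To analyze it, let $z$ be the final point of an optimum schedule. Let $D$ be the set of gaps with $\chi_j+d_j$ odd. Let $S^*$ be the set of gaps outside $D$ that the optimum schedule crosses idly. Then $D\cup S^*$ is connecting, and (2) gives

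$$\ell(D)+2\ell(S^*)\le \mathrm{OPT}. \tag{3}$$

Moreover, $D\subseteq F(y)$ for *every* $y$. Hence $F(y)\cup S^*$ is connecting for the vector $y$ chosen by the algorithm, and $\ell(S)\le\ell(S^*)$. By Lemma 1, $A(y)\le\mathrm{OPT}$. The overhead obtained is thus at most $A(y)+2\ell(S^*)\le2\,\mathrm{OPT}$.

The algorithm is exact in both cases of [9]. If all $w_i=\infty$, there is only one choice of $y$. If all $w_i=0$, consider the graph formed by the queries, the gaps of $D$, and an edge $\{0,z\}$. An even number of its edges cover each gap, so all its degrees are even. Orient it along cycles, with the added edge directed from $z$ to 0. The resulting directions have $|f_j|=1$ on $D$ and $f_j=0$ elsewhere. So $\min A=\ell(D)$, and (3) proves optimality.

**Theorem 3.** *For arbitrary surcharges, a schedule with overhead at most $2\,\mathrm{OPT}$ can be found in polynomial time. It is optimum if all surcharges are 0 or all are $\infty$.*

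The total time can be approximated more closely, because it is relatively cheap to patch across a gap that many queries cover. Fix an integer $k\ge2$. Let $H$ be the set of gaps of depth greater than $k$, and call the other gaps *shallow*. For each $z$ we shall solve the following relaxation exactly:

$$\text{minimize } A(y)+2\ell(S)\quad\text{subject to } H\cup F(y)\cup S \text{ connecting}, \tag{4}$$

where $S$ ranges over sets of shallow gaps. By Lemma 1, the least value over all $z$ is at most OPT. Applying the same lemma to $S\cup H$ gives a schedule with overhead at most $\mathrm{OPT}+2\ell(H)$.

The shallow gaps $g_1,\dots,g_b$ divide the points into blocks $K_0,\dots,K_b$, with $g_h$ between $K_{h-1}$ and $K_h$. Let $I_h$ be the set of at most $k$ queries covering $g_h$, and put $I_0=I_{b+1}=\emptyset$. Each block is connected by gaps of $H$, so we contract it to a node. The constraint in (4) then asks for connectivity of the *block graph*, whose edges are the queries joining different blocks and the shallow gaps in $F(y)\cup S$. Whether $g_h\in F(y)$ depends only on the directions in $I_h$.

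We process the blocks from left to right. Stage $h$ chooses the directions of the queries with $L_i\in K_h$ and, if $h<b$, decides whether $g_{h+1}\in S$. It pays the surcharges of these queries, and the terms of (4) belonging to the gaps inside $K_h$ and to $g_{h+1}$. The *state* after stage $h<b$ records:

1. the directions in $I_{h+1}$;
2. whether $g_{h+1}\in S$;
3. the partition of the at most $k+1$ edges of the block graph that cover $g_{h+1}$, according to the components of their left ends in the subgraph induced by $K_0,\dots,K_h$.

We discard a partial solution if some component of this subgraph has no edge covering $g_{h+1}$. At the last stage we accept only if a single component remains.

The old state and items 1 and 2 of the new state determine both the new partition and the outcome of these tests: the classes containing an edge that ends in $K_h$ merge with $K_h$, and the other classes stay separate. The only further choices are the directions of the queries with both ends in $K_h$. These affect nothing but the cost of stage $h$, and Lemma 2 optimizes them. We can therefore solve (4) by keeping the cheapest partial solution for each state. There are at most $2^{k+1}(k+1)^{k+1}$ states per stage.

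It remains to bound the error $2\ell(H)$. Clearly $k\,\ell(H)\le Q$. For slowdown $\rho>1$ we can say more. Put $\theta=(\rho-1)/2$. The overhead of a schedule is $\sum_j\ell_j(\tau_j+2\theta r_j)$, and (1) gives $\tau_j+2r_j\ge d_j-1\ge k$ for $j\in H$. Hence $\mathrm{OPT}\ge k\min(1,\theta)\,\ell(H)$.

**Theorem 4.** *For arbitrary surcharges and every integer $k\ge2$, a schedule whose total time is within a factor $1+2/k$ of the optimum can be found in time $2^{O(k\log k)}$ times a polynomial in the input size. It is optimum if no gap has depth greater than $k$. For slowdown $\rho=1+2\theta>1$, its overhead is also within a factor $1+2/(k\min(1,\theta))$ of* OPT.

## 3. The lower bounds

Define an *$m$-graph* to be an acyclic digraph $G$ with two distinguished vertices $s,t$ and the following properties. Every other vertex has one of $m$ colors, and every color occurs. There is an $s$–$t$ path, and every such path has exactly $m$ inner vertices. Let $\mu(G)$ be the largest number of distinct colors on an $s$–$t$ path.

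Couëtoux, Nakache and Vaxès [5] showed by a self-reduction that the largest number of colors on a path in an acyclic digraph is NP-hard to approximate within any constant factor. We need a particular form of this fact, so we include a proof. Its first step is the set system of Lund and Yannakakis [10].

We start from the following consequence of the PCP and parallel repetition theorems [1,13]. A *label cover* instance consists of a bipartite graph $(U,V,E)$ without isolated vertices and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling $\phi$ assigns elements of $\Sigma$ to $U$ and elements of $\Gamma$ to $V$. It satisfies $e=uv$ if $\pi_e(\phi(u))=\phi(v)$. For every $\gamma>0$ there are fixed finite alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\gamma$ of them.

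**Lemma 5.** *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish $m$-graphs with $\mu=m$ from $m$-graphs with $\mu\le\varepsilon m$, where $m$ is part of the input.*

**Proof.** Put $J=\lceil2/\varepsilon\rceil$, $\gamma=1/(2J^2)$ and $\delta=2^{-2J-1}$. Given a label cover instance, take as colors the $m_1=|E|2^{|\Gamma|}$ pairs $(e,X)$ with $e\in E$ and $X\subseteq\Gamma$. For each vertex and each of its possible labels $\sigma$, define

$$C(u,\sigma)=\{(e,X):u\in e,\ \pi_e(\sigma)\in X\}\qquad(u\in U),$$

$$C(v,\sigma)=\{(e,X):v\in e,\ \sigma\notin X\}\qquad(v\in V).$$

The size of each set is $2^{|\Gamma|-1}$ times the degree of its vertex. Every color lies in some set: one of the first kind if $X=\Gamma$, and one of the second kind otherwise.

Represent each set by a directed chain carrying each of its colors once. Order $U\cup V$ arbitrarily, and join the end of every chain of one vertex to the start of every chain of the next. Join $s$ to the chains of the first vertex, and the chains of the last vertex to $t$. This gives an $m_1$-graph $G_1$ whose $s$–$t$ paths correspond to labelings. A labeling that satisfies all edges gives a path with all colors.

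If every labeling satisfies at most a fraction $\gamma$ of the edges, we claim:

$(*)$ *Any family of at most $J$ paths from $s$ to $t$ in $G_1$ misses at least $\delta m_1$ colors.*

A nonempty family gives each vertex $u$ a list $\Phi(u)$ of at most $J$ labels. Call $e=uv$ *consistent* if $\pi_e(\Phi(u))$ meets $\Phi(v)$. Choosing labels at random from the lists satisfies each consistent edge with probability at least $1/J^2$. So at most half of the edges are consistent. For any other edge, at least a fraction $2^{-2J}$ of the sets $X$ contain $\Phi(v)$ and avoid $\pi_e(\Phi(u))$. The corresponding colors $(e,X)$ are missed, which proves $(*)$.

We obtain $G_{h+1}$ from $G_h$ as follows. Replace each inner vertex, say of color $c$, by a copy of $G_1-\{s,t\}$ in which each color $c'$ is renamed $(c,c')$. The *entries* and *exits* of a copy are the former neighbors of $s$ and of $t$, respectively. Replace each arc $(u,v)$ by all arcs from exits of the copy of $u$ to entries of the copy of $v$, where $s$ and $t$ stand for themselves.

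An $s$–$t$ path in $G_{h+1}$ consists of an $s$–$t$ path $P$ in $G_h$, together with an $s$–$t$ path in $G_1$ for each inner vertex of $P$. Thus $G_h$ is an $m_1^h$-graph, and it has a path with all colors if $G_1$ does.

Suppose that $(*)$ holds, and let $P$ carry a fraction $\alpha$ of the colors of $G_h$. The number of inner vertices of $P$ equals the number of colors, so at most a fraction $1/J$ of the colors occur more than $J$ times on $P$. Hence at least a fraction $\alpha-1/J$ occur between 1 and $J$ times. For each such color $c$, the path in $G_{h+1}$ misses at least a fraction $\delta$ of the colors $(c,c')$. If $c$ does not occur on $P$, it misses all of them. Writing $\alpha_h=\mu(G_h)/m_1^h$, we obtain

$$\alpha_{h+1}\le(1-\delta)\alpha_h+\delta/J,\qquad\text{and so}\qquad \alpha_h\le 1/J+(1-\delta)^{h-1}.$$

This is at most $\varepsilon$ for some $h$ depending only on $\varepsilon$. For that $h$, the graph $G_h$ has polynomial size. □

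We now turn an $m$-graph into a batch of queries, treating both problems together. For the mixed problem put $\theta=0$ and $\kappa=1$. For a fixed rational slowdown $1<\rho<3$, put $\theta=(\rho-1)/2$ and $\kappa=\min(\theta,1-\theta)>0$. Let $M=6m+6$ and $W=\lceil M/\kappa\rceil$.

The *stations* are the vertices of $G$, together with two new objects $a^-,a^+$ for each arc $a$. We introduce the following ordered pairs of stations, called *links*:

- $u\Rightarrow a^-$ and $a^+\Rightarrow v$, for each arc $a=(u,v)$;
- a directed cycle of links through the vertices of each color that occurs more than once;
- $t\Rightarrow s$.

Place $s$ at location 1. Place the other stations to its right in any order in which each $a^+$ immediately follows $a^-$. Then place consecutive points $\lambda^-,\lambda^+$ for each link $\lambda$; in the mixed problem these two points coincide. Finally place a point $\omega$.

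The *arc gaps* $[a^-,a^+]$ and the gap $[0,1]$ have length 1. The last gap has a length $\Lambda\ge W$, chosen below. All other gaps have length $W$. In the slowdown problem, these include the *link gaps* $[\lambda^-,\lambda^+]$.

The queries are:

- $[x,\lambda^+]$ and $[x',\lambda^-]$, for each link $\lambda=(x\Rightarrow x')$;
- a *companion* query with endpoints $x,x'$, for each link $x\Rightarrow x'$ of the first kind;
- $[t,\omega]$.

In the mixed problem, the first of the two queries of each link is one-way, and all other queries are two-way. We say that a link is *obeyed* if its first query is read from $x$ to $\lambda^+$ and its second from $\lambda^-$ to $x'$. Together with a move from $\lambda^+$ to $\lambda^-$, an obeyed link acts as an arc from $x$ to $x'$.

Let $\ell_{\rm link}$ be the total length of the link gaps, and put

$$B=\theta\sum_j\ell_j(d_j-1)+(1-\theta)\,\ell_{\rm link}.$$

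In the mixed problem $B=0$. The last gap has depth 1, so $B$ does not depend on $\Lambda$, and we may set $\Lambda=W+\lceil|B|\rceil$. All locations are polynomially bounded in the size of $G$.

**Lemma 6.** *In both problems,*

$$\mathrm{OPT}\ge B+(1+\theta)(2m+3)+2(m-\mu(G)),$$

*with equality if $\mu(G)=m$.*

**Proof.** The right-hand side is less than $B+M$, so it suffices to consider a schedule with overhead less than $B+M$.

We first restrict its idle motion. If it did not finish at $\omega$, then by (2) it would cross the last gap idly, at a cost of at least $\Lambda\ge B+M$. So $z=\omega$ and all $\chi_j=1$.

The depth of a gap has the parity of the number of query endpoints at or to the left of its left end. The station $s$ carries an odd number of endpoints, and every other station carries an even number. Each link contributes one endpoint at $\lambda^-$ and one at $\lambda^+$. By (2), therefore, $\tau_j$ is odd on $[0,1]$ and on the link gaps, and even on all other gaps.

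The surcharges paid sum to $2\theta\sum_j\ell_jr_j$. By (1), the overhead is

$$\theta\sum_j\ell_j(d_j-1)+\sum_j\ell_j(\tau_j+\theta f_j).$$

Define the *excess* of gap $j$ to be $\ell_j(\tau_j+\theta f_j)$, reduced by $(1-\theta)W$ if it is a link gap. Then the overhead is $B$ plus the sum of the excesses. All excesses are nonnegative, because $\tau_j+\theta f_j\ge(1-\theta)\tau_j$. Each of them is therefore less than $M$.

Consider a gap of length at least $W$ that is not a link gap. If it were crossed idly, its excess would be at least $2(1-\theta)W\ge M$. The same bound holds for a link gap with $\tau_j\ge3$. A link gap with $\tau_j=f_j=1$ would have excess $2\theta W\ge M$. Consequently each link gap is crossed idly exactly once, leftward, and all other idle motion takes place on $[0,1]$ and on the arc gaps.

Next we extract a path of $G$. Regard the queries and the idle crossings as arcs, so that every point other than 0 and $\omega$ has as many arrivals as departures. Then every link is obeyed. In the slowdown problem this follows from balance at $\lambda^+$ and $\lambda^-$. In the mixed problem the one-way query enters the point $\lambda^+=\lambda^-$, so the other query must leave it.

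Consider an arc $a=(u,v)$ of $G$. A link enters $a^-$, and its companion either enters or leaves. Accordingly the gap $[a^-,a^+]$ has $f_j=2$ or $f_j=0$. Call $a$ *active* in the first case. By balance at $a^+$, the companion there leaves $a^+$ exactly when $a$ is active. Thus an active arc contributes two net departures at $u$ and two net arrivals at $v$, and an inactive arc contributes none. The cycles of links also contribute none.

In addition, $s$ has two net arrivals, one from 0 and one by the link $t\Rightarrow s$. The station $t$ has two departures, one by that link and one to $\omega$. Hence the active arcs form an $s$–$t$ flow of value 1. As $G$ is acyclic, they form an $s$–$t$ path $P$, which has $m+1$ arcs. Each of their gaps has excess at least $2+2\theta$, and $[0,1]$ has excess at least $1+\theta$. These excesses sum to at least $(1+\theta)(2m+3)$.

Finally we use connectivity. On the points other than 0, the queries and link gaps form a graph with exactly $m+1$ components. There is one for each color, and one containing $s,t,\omega$. For $a=(u,v)$, the station $a^-$ lies in the component of $u$, and $a^+$ lies in the component of $v$.

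The arc gaps crossed idly must connect these components. The gaps of $P$ meet at most $\mu(G)+1$ of them, so at least $m-\mu(G)$ gaps of inactive arcs are crossed idly. Each has $f_j=0$ and $\tau_j\ge2$, and hence excess at least 2. This proves the inequality.

Conversely, let $P$ be a path with all $m$ colors. Obey every link, and cross each link gap once leftward. Direct the companions along their links for the arcs of $P$, and against their links for the other arcs. Read $[t,\omega]$ forward. Add one idle move from 0 to 1, and two from $a^-$ to $a^+$ for each arc $a$ of $P$. By the counts above, this digraph is balanced except at 0 and $\omega$. It is connected because $P$ meets every color. An Euler trail from 0 to $\omega$ has overhead $B+(1+\theta)(2m+3)$. □

For the mixed problem, Lemma 6 gives $\mathrm{OPT}=2m+3$ when $\mu=m$. When $\mu\le\varepsilon m$, we have $\varepsilon m\ge1$, and

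$$\mathrm{OPT}\ge(4-2\varepsilon)m+3>(2-3\varepsilon)(2m+3).$$

Since $\varepsilon$ is arbitrary in Lemma 5, the factor in Theorem 3 is the best possible.

**Theorem 7.** *For every constant $c<2$, it is NP-hard to approximate the overhead of the mixed problem within a factor $c$, even when $N$ is polynomially bounded in $n$.*

For slowdown $1<\rho<3$, Lemmas 5 and 6 give strong NP-hardness. The case $\rho=1$ is covered by Theorem 3. For $\rho\ge3$, replace each reverse reading by an idle move to $L_i$, a forward reading, and an idle move back to $L_i$ (compare [3, Lemma 3.6]). This exchanges a surcharge of $(\rho-1)(R_i-L_i)$ for an idle distance of $2(R_i-L_i)$. So some optimum schedule reads every query forward, and Theorem 3 applies again.

**Theorem 8.** *Let $\rho\ge1$ be a fixed rational. Query sequencing with slowdown $\rho$ can be solved in polynomial time if $\rho=1$ or $\rho\ge3$, and is strongly NP-hard if $1<\rho<3$.*

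Total time and overhead differ by $Q$, so minimizing the total time is also strongly NP-hard, both for the mixed problem and for $1<\rho<3$. The scheme of Theorem 4 therefore cannot be made fully polynomial unless P = NP.

We close with an open problem. By Lemma 1, the mixed problem is polynomial when the number of two-way queries is bounded. Is it also polynomial when the number of one-way queries is bounded? Our reduction uses one such query for every link, and does not decide this case.
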